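\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{A Short Route from Wide Gap $k$-Means to Clustering Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K{\l}opotek introduced two wide gap conditions that identify the optimum of $k$-means, and stated that a function detecting them obeys a version of Kleinberg's axioms.
We treat both conditions with one counting inequality.
Optimality, scale-invariance, richness and consistency for fixed $k$ follow at full strength.
Consistency for a function that chooses $k$ itself is false as originally worded.
We give small counterexamples and short proofs of corrected statements.
\end{abstract}

\section{Introduction}

A clustering function $f$ assigns a partition of a finite set $S$ to a distance $d$ on $S$.
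It is \emph{scale-invariant} if $f(\alpha d)=f(d)$ for all $\alpha>0$, and \emph{rich} if every partition is one of its values.
It is \emph{consistent} if $f(d)=\Gamma$ implies $f(d')=\Gamma$ for every \emph{$\Gamma$-transformation} $d'$ of $d$, that is, whenever $d'\le d$ within the clusters of $\Gamma$ and $d'\ge d$ between them.
Kleinberg \cite{Kleinberg} proved that no function has all three properties.

K{\l}opotek \cite{K22} proposed to impose the axioms only on data with wide gaps, measured against the $k$-means cost
$$Q(\Gamma,d)=\sum_{C\in\Gamma}\frac1{|C|}\sum_{\{x,y\}\subseteq C}d(x,y)^2 .$$
He defined two kinds of separation, variational and residual. For each kind his main result has two parts.
\begin{itemize}
\item[(I)] A separated clustering is the optimum of $k$-means \cite[Theorems 1 and 5]{K22}.
\item[(II)] A function detecting such a clustering, with at most $k_x$ clusters and no further structure inside them, is scale-invariant and range-$k_x$ rich. It is also consistent under transformations that, within a cluster, shorten the longer distances by the larger percentage. In the residual case the lowest distance must not decrease \cite[Theorems 3 and 9]{K22}.
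\end{itemize}

This note gives a simpler proof. We state one inequality for arbitrary nonnegative weights and any number of clusters. It yields optimality, uniqueness and nestedness together. The residual case is the same inequality after a constant has been subtracted from the weights, so it needs no estimate of its own.

We obtain (I), scale-invariance and richness at full strength, and show that the transformations preserve separation.
\emph{We do not prove the consistency clause of (II) as worded, because it is false.}
In its place we prove two statements about transformations that also preserve the order of distances within a cluster.
The variational clause holds for all metric data, even if the transformation leaves Euclidean space (Theorem \ref{th:var}).
The residual clause can fail even in Euclidean space, and we determine exactly the data for which it holds (Theorem \ref{th:res}).
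The latter theorem also gives a smaller class of data on which the residual form of (II) is true without order preservation.

Section \ref{sec:prev} reviews related work. Sections \ref{sec:var} and \ref{sec:res} treat the two kinds of separation. Section \ref{sec:disc} contains the counterexamples, and Section \ref{sec:concl} concludes.

\section{Previous Work}\label{sec:prev}

Several ways around the impossibility theorem are known.
Kleinberg \cite{Kleinberg} showed that single linkage, stopped at a multiple of the lowest distance, satisfies relaxed axioms. Our Theorem \ref{th:res}(c) is in that spirit.
Cohen-Addad, Kanade and Mallmann-Trenn \cite{CKM} require consistency only when the appropriate number of clusters stays the same.
Kuroda et al.\ \cite{Kuroda} satisfy analogues of all three axioms by returning hierarchies. They also review the known fact that well-separated clusters occur in the single linkage tree.
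Convergent consistency is due to K{\l}opotek and K{\l}opotek (see \cite{KK1}), who in \cite{KK2} also proved nestedness for clusterings separated by balls.

The closest work is \cite{K22} and its extended version \cite{K23}, which we cite from the arXiv text. We know of no other proofs of (I) and (II).
Three of our ingredients come from there: counting the pairs in a mixed cluster, subtracting the lowest squared distance (used there for seeding), and the idea that distances between would-be subclusters shrink faster than those inside them.
The extended version adds uniqueness and consistency for fixed $k$, removes a factor $2$ from the residual condition, and requires order preservation for pairs with a common point.
We cover both versions of the residual condition. Example 4 below shows that comparing only pairs with a common point is not enough.

Adding a constant to squared distances to make them Euclidean goes back to Lingoes \cite{Lingoes}. Roth et al.\ \cite{Roth} showed that it does not affect the optimum of $k$-means.

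\section{Variational Cluster Separation}\label{sec:var}

Let $n=|S|\ge2$. A \emph{weight} is a nonnegative function on the two-element subsets of $S$, called pairs.
A \emph{pseudo-distance} $d$ is a positive weight, and we always write $D=d^2$, $D'=d'^2$.
As in \cite{K22}, a \emph{clustering} is a partition whose blocks have at least two points each.
A pair is \emph{inner} for a partition if it lies in one block, and \emph{crossing} otherwise. Put
$$W(\Gamma,w)=\sum_{C\in\Gamma}\frac2{|C|}\sum_{p\subseteq C}w(p),
\qquad g(\Gamma,w)=\min_{p\text{ crossing}}w(p),$$
with $g(\{S\},w)=\infty$. Then $W$ is linear and monotone in $w$, and
$$W(\Gamma,D)=2Q(\Gamma,d),\qquad W(\Gamma,1)=n-|\Gamma| .$$

\begin{definition}
A partition $\Gamma$ is \emph{$w$-separated} if $W(\Gamma,w)<g(\Gamma,w)$.
A \emph{variational separation} is a $D$-separated clustering.
\end{definition}

Suppose that a block of a partition $\Pi$ is cut into parts of sizes $i,j\ge1$, and that all pairs between these parts have weight at least $t$. These pairs alone give
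\begin{equation}\label{eq:cut}
W(\Pi,w)\ge\frac{2ij}{i+j}\,t\ge t .
\end{equation}

\begin{theorem}\label{th:cut}
Let $\Gamma$ be $w$-separated.
\begin{itemize}
\item[(a)] $\Gamma$ is the unique minimizer of $W(\cdot,w)$ among partitions with at most $|\Gamma|$ blocks.
\item[(b)] Every $w$-separated partition refines $\Gamma$ or is refined by it.
\item[(c)] The blocks of $\Gamma$ are the components of the graph $\{p:w(p)\le W(\Gamma,w)\}$.
\end{itemize}
\end{theorem}
\begin{proof}
If $\Pi$ does not refine $\Gamma$, some block of $\Gamma$ cuts a block of $\Pi$, and \eqref{eq:cut} gives $W(\Pi,w)\ge g(\Gamma,w)>W(\Gamma,w)$.
This proves (a), since a proper refinement has more blocks.
It also proves (b): if neither of two separated partitions refined the other, each would cost more than the other.
In (c), no crossing pair is an edge, and a disconnected block would give \eqref{eq:cut} with $\Pi=\Gamma$ and $t>W(\Gamma,w)$.
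\end{proof}

For $w=D$, part (a) is the variational case of (I). We turn to (II) and fix an integer $k_x\ge1$.

\begin{definition}\label{def:range}
Let $\Gamma$ be a separation with $k\le k_x$ clusters.
A \emph{split} of $C\in\Gamma$ is a separation of $C$, taken as a dataset of its own, into $k'$ clusters with $2\le k'\le k_x-k+1$.
If no cluster has a split, $\Gamma$ is a \emph{range-$k_x$ clustering}.
\end{definition}

\begin{theorem}\label{th:unique}
There is at most one variational range-$k_x$ clustering.
\end{theorem}
\begin{proof}
Given two, one of them, $\Pi$, properly refines the other, $\Gamma$, by Theorem \ref{th:cut}(b).
So $\Pi$ induces on some $C\in\Gamma$ a clustering $\Pi_C$ with between $2$ and $k_x-|\Gamma|+1$ clusters.
It is a split, because $W(\Pi_C,D)\le W(\Pi,D)<g(\Pi,D)\le g(\Pi_C,D)$. This is a contradiction.
\end{proof}

Let $f(d)$ denote this clustering when it exists. As in \cite{K22}, the axioms concern only such inputs $d$.
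\emph{Range-$k_x$ richness} means that every clustering with at most $k_x$ clusters is a value of $f$.

\begin{definition}
A $\Gamma$-transformation $d'$ of $d$ is \emph{convergent} if, for all pairs $p,q$ in the same cluster,
\begin{equation}\label{eq:conv}
d(p)\le d(q)\quad\Longrightarrow\quad 1\le\frac{d'(q)}{d'(p)}\le\frac{d(q)}{d(p)} .
\end{equation}
\end{definition}

The upper bound is the percentage condition of \cite{K22}. The lower bound is the order preservation that we add.
Fix a pair $e$ in a cluster $C$, and put $b=D(e)$ and $\lambda=D(e)/D'(e)$. Then
\begin{equation}\label{eq:trunc}
\min(D,b)\le\lambda D'\quad\text{on }C .
\end{equation}
Indeed, if $D(p)\le b$, the upper bound in \eqref{eq:conv} gives $D(p)\le\lambda D'(p)$. Otherwise the lower bound gives $b\le\lambda D'(p)$.

\begin{theorem}\label{th:var}
The variational function $f$ is scale-invariant and range-$k_x$ rich.
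A variational separation $\Gamma$ remains one under every $\Gamma$-transformation $d'$.
If moreover $f(d)=\Gamma$, $d'$ is convergent, and $d$ obeys the triangle inequality within each cluster, then $f(d')=\Gamma$.
\end{theorem}
\begin{proof}
Scaling multiplies $W$ and $g$ by the same factor.
To obtain a given $\Gamma$, let $D=1$ on inner pairs and $D=2n$ on crossing pairs. Then $W<n<g$. No cluster has a split, since a split would have $W\ge1=g$.
A $\Gamma$-transformation neither raises $W(\Gamma,\cdot)$ nor lowers $g(\Gamma,\cdot)$, so it preserves separation.

It remains to show that a split $\Pi$ of a cluster under $d'$ is also a split under $d$.
Apply \eqref{eq:trunc} to a $d$-shortest crossing pair $e$ of $\Pi$, so that $b=g(\Pi,D)$. We get
$$W(\Pi,\min(D,b))\le\lambda W(\Pi,D')<\lambda D'(e)=b .$$
Suppose that $D(x,y)\ge b$ for two points of a block of $\Pi$ of size $m$.
For every other point $z$ of the block, the triangle inequality gives $D(x,z)+D(z,y)\ge b/2$, and this stays true when both terms are truncated at $b$.
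The block then contributes at least $\frac2m\left(b+(m-2)\frac b2\right)=b$ to the left side, which is impossible.
So truncation changes no inner pair, and $W(\Pi,D)<b=g(\Pi,D)$.
\end{proof}

The theorem can be applied repeatedly. Under \eqref{eq:conv} the longest side of a triangle stays longest and shrinks by the largest percentage, so $d'$ again obeys the triangle inequality within clusters.

\section{Residual Cluster Separation}\label{sec:res}

Let $s=\min D$. For a clustering $\Gamma$ with $k$ clusters, the quantity $\beta$ of \cite{K22} is
\begin{equation}\label{eq:beta}
\beta(\Gamma,D)=W(\Gamma,D)-(n-k-1)s=s+W(\Gamma,D-s).
\end{equation}
Here $n-k-1\ge0$. When a cluster $C$ is taken as a dataset, $n$ and $s$ become $|C|$ and $s_C=\min_{p\subseteq C}D(p)$.

\begin{definition}
Fix $c\in\{1,2\}$. A clustering $\Gamma$ is a \emph{residual separation} if $c\,\beta(\Gamma,D)<g(\Gamma,D)$.
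\end{definition}

The value $c=2$ is used in \cite{K22}, and $c=1$ in \cite{K23}. Definition \ref{def:range} now refers to residual separations.

\begin{theorem}\label{th:shift}
A residual separation $\Gamma$ is $(D-s)$-separated, and it is the unique minimizer of $Q$ among partitions with at most $|\Gamma|$ blocks.
There is at most one residual range-$k_x$ clustering.
\end{theorem}
\begin{proof}
Subtracting $s$ from both sides of $\beta(\Gamma,D)<g(\Gamma,D)$ gives the first claim.
The second follows from Theorem \ref{th:cut}(a), as $2Q(\Pi,d)=W(\Pi,D-s)+(n-|\Pi|)s$.
For the third, repeat the proof of Theorem \ref{th:unique} with $c\beta$ in place of $W$.
The inequality needed there follows from \eqref{eq:beta} and $s_C\ge s$:
$$\beta(\Pi_C,D)\le s+W(\Pi_C,D-s)\le\beta(\Pi,D).$$
\end{proof}

This completes (I). From now on $f(d)$ is the residual range-$k_x$ clustering.
Its consistency can be decided by looking at one simple kind of transformation.

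\begin{definition}
A \emph{clipping} of a cluster $C$ replaces $D$ on $C$ by
$\tilde D=\max(a,\min(D,b))$, where $s_C\le a\le b$.
\end{definition}

\begin{theorem}\label{th:res}
The residual function $f$ is scale-invariant and range-$k_x$ rich.
Let $\Gamma$ be a residual separation for a pseudo-distance $d$, and let $d'$ range over the $\Gamma$-transformations with $\min d'\ge\min d$.
\begin{itemize}
\item[(a)] $\Gamma$ is a residual separation for every $d'$.
\item[(b)] Let $f(d)=\Gamma$. Then $f(d')=\Gamma$ for every convergent $d'$ if and only if no cluster of $\Gamma$ has a split after a clipping.
\item[(c)] Let $f(d)=\Gamma$, $c=2$ and $\beta(\Gamma,D)\le2s$. Then $f(d')=\Gamma$ for every $d'$.
\end{itemize}
\end{theorem}
\begin{proof}
Scaling multiplies $\beta$ and $g$ by the same factor.
The distance used for richness in Theorem \ref{th:var} has $\beta=1$ and $g\ge2n>c$. It admits no split, since a split would have $\beta=g=1$.

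(a) $W$ does not rise, and $s$ and $g$ do not fall. By \eqref{eq:beta}, $\beta$ does not rise.

(b) Let $\Pi$ be a split of $C$ under a convergent $d'$.
Apply \eqref{eq:trunc} to a $d$-shortest crossing pair $e$ of $\Pi$, and let $a$ be the minimum of $\lambda D'$ on $C$.
Then $s_C\le a\le b$, and the clipping $\tilde D$ satisfies $\tilde D\le\lambda D'$. Both of these weights have minimum $a$, so
$$c\,\beta(\Pi,\tilde D)\le\lambda c\,\beta(\Pi,D')<\lambda D'(e)=b=g(\Pi,\tilde D).$$
Thus $\Pi$ is a split after a clipping.

Conversely, let $C$ have a split after the clipping with parameters $a,b$.
Put $\varphi(t)=\frac{s_C}{a}\max(a,\min(t,b))$, and let $D'=\varphi(D)$ on $C$ and $D'=D$ elsewhere.
The function $\varphi$ is nondecreasing, $\varphi(t)/t$ is nonincreasing, and $\varphi(s_C)=s_C$.
So $d'$ is a convergent $\Gamma$-transformation that keeps the lowest distance, and $C$ has a split under it.

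(c) By the proof of (a), the bound $\beta\le2s$ passes to $d'$. It therefore suffices to show that this bound excludes splits.
The crossing pairs of a split have $D>2s$. By \eqref{eq:cut} this gives $W(\Gamma,D-s)>s$, that is, $\beta(\Gamma,D)>2s$.
\end{proof}

The data that pass the test in (b) include the richness examples. They form a class closed under scaling and, since such transformations compose, under the transformations in (b).
Hence $f$ satisfies the three axioms, with convergent consistency, on this class and on no larger one.
The data in (c) also include the richness examples, and form a class closed under scaling and under all the transformations $d'$. On it the residual form of (II) holds with no added condition on the transformation.

Finally we return to Euclidean space. For $c=1$, a clustering is a residual separation exactly when it is $(D-s)$-separated.
Adding a constant $\Delta\ge0$ to $D$ changes neither $D-s$ nor any $D-s_C$, so it changes neither the separations nor $f$.
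Let $M$ be the matrix of $D$, with zero diagonal. For large $\Delta$ the matrix $\frac12(\Delta I-M)$ is positive semidefinite, and so it is the Gram matrix of points in $\mathbb{R}^n$. Their squared distances are $D+\Delta$.
Thus transformed data can always be embedded with the same clustering.
For $c=2$ the invariance asserted in \cite[Theorem 7]{K22} fails, since $2(\beta+\Delta)<g+\Delta$ is false for finite $g$ and large $\Delta$.

\section{Discussion}\label{sec:disc}

We now show that the added hypotheses cannot be dropped.
In each example $f(d)=\{S\}$, but $S$ has a split under $d'$. We take $k_x=3$.
Adding a very distant pair of points at mutual distance $\min d$, and raising $k_x$ by one, gives examples that start from two clusters.
By Theorems \ref{th:cut}(c) and \ref{th:shift}, the only candidates for a split are the clusterings into components of a graph $\{p:D(p)\le t\}$.

\paragraph{Example 1: order preservation is needed.}
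Let $S$ be the vertices of a unit square. There is no candidate under $d$.
Shorten both diagonals to $1/2$ and keep the sides, as the percentage condition allows.
The partition into diagonals now has $W=1/2<1=g$.
This refutes \cite[Theorems 2 and 3]{K22} as worded.

\paragraph{Example 2: the triangle inequality is needed.}
Let $S=A\cup B$ with $|A|=3$ and $|B|=2$.
Let $D$ be $100$ on one pair in $A$, $14$ between $A$ and $B$, and $1$ otherwise.
The only candidate $\{A,B\}$ has $W=69>14=g$.
The change of values $(1,14,100)\mapsto(1,12,13)$ is convergent and gives $W=11<12=g$.

\paragraph{Example 3: residual consistency fails even with both.}
Let $S=A\cup B$ with $|A|=2$ and $|B|=4$.
Let $D$ be $10$ in $A$, $40$ in $B$, and $100$ between them.
The only candidate $\{A,B\}$ has $\beta=10+3\cdot30=g$, so it is not a split.
The change $(10,40,100)\mapsto(10,11,27)$ is convergent and keeps the lowest distance. It gives $2\beta=26<27=g$.
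This refutes \cite[Theorems 8 and 9]{K22}, and the same statements for $c=1$.

\paragraph{Example 4: disjoint pairs must be compared.}
The relative consistency of \cite{K23} imposes \eqref{eq:conv} only when $p$ and $q$ share a point.
Let $S$ consist of three disjoint pairs $A,B,E$. Let $D'$ be $1$ on these pairs and $4$ otherwise, so that $\{A,B,E\}$ has $W=3<4=g$.
Obtain $D$ by doubling $D'$ on every pair that meets $E$.
Under $D$ the candidates are $\{A,B,E\}$, with $W=4=g$, and $\{A\cup B,E\}$, with $W=11>8=g$.
Yet the values change as $(1,4,8)\mapsto(1,4,4)$ at a point of $A\cup B$, and as $(2,8)\mapsto(1,4)$ at a point of $E$.
So the variational function is not relatively consistent.

\medskip
All distances in Examples 1, 3 and 4 are Euclidean, as are those used for richness. Apart from the square they are ultrametrics.
A squared ultrametric is a positive combination of the indicators of crossing pairs of its threshold partitions. Each indicator is realized by placing the blocks at the vertices of a regular simplex, and concatenating coordinates adds squared distances.

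The candidates above are single linkage partitions, of which there are at most $n$. Testing them, in $S$ and then in each cluster, computes $f$ deterministically in polynomial time.
Detection therefore does not need the estimates for random seeding in \cite{K22,K23}, and we make no claim about them.

\section{Conclusions}\label{sec:concl}

Variational and residual separation are governed by the same inequality \eqref{eq:cut}, applied to $D$ and to $D-s$.
It identifies the optimum of $k$-means and makes the detected clustering unique.
Convergent consistency then reduces, by \eqref{eq:trunc}, to clipping the distances in one cluster. This creates no variational split in metric data, but it can create a residual one.
It would be useful to find a separation condition that is invariant under adding a constant to squared distances and is convergently consistent without a further test on the clusters.

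\end{document}
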